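# A bisection proof of the strong optimality tests for interval linear programs with inequality and nonnegativity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Li and Wang characterized the $(\mathbf A,\mathbf b)$-strong and the $(\mathbf A,\mathbf b,\mathbf c)$-strong optimal solutions of the interval linear program $\min \mathbf c^Tx$ subject to $\mathbf Ax\le\mathbf b$, $x\ge0$. We give short proofs of both characterizations from the definitions. The main observation is that if a box of cost vectors passes their first test, then so does one of its two halves. Repeated halving then produces the required cost vector. No duality, separation theorem or solvability theorem for interval systems is used.

*Keywords:* Interval linear programming; Strong optimal solutions; Tangent cone; Bisection

## 1. Introduction

Optimality of a given point in interval linear programming (IvLP) has been studied under several quantifications of the data, see, e.g., [1–5]. For inequality constraints and nonnegative variables, Luo, Li and Wang [1] reduced two kinds of strong optimality to strong feasibility together with the unsolvability of linear systems. Their proofs import criteria for interval inequalities, one of which rests on the Farkas lemma. We prove their Theorems 3.1, 4.1 and 4.2, in full and under the same numbers, from two short lemmas and the nested interval property.

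We use the following notation. Inequalities are componentwise, $A_{i,\cdot}$ is row $i$ of $A$, $e_j$ is the $j$-th unit vector, $e$ is the vector of ones, and $Y_k=\{-1,1\}^k$. For $\underline A\le\overline A$, the interval matrix $\mathbf A=[\underline A,\overline A]$ consists of all $A$ with $\underline A\le A\le\overline A$. Interval vectors, also called *boxes*, are defined in the same way. The center and radius of $\mathbf c=[\underline c,\overline c]$ are
$$c_c=\tfrac12(\underline c+\overline c),\qquad c_\Delta=\tfrac12(\overline c-\underline c).$$

## 2. Optimal solution concepts and some preliminaries

Fix an $m\times n$ interval matrix $\mathbf A$ and boxes $\mathbf b\subseteq\mathbb R^m$, $\mathbf c\subseteq\mathbb R^n$. The IvLP problem
$$\min\ \mathbf c^Tx\quad\text{subject to } \mathbf Ax\le\mathbf b,\ x\ge0 \tag{1}$$
stands for all the programs
$$\min\ c^Tx\quad\text{subject to } x\in M(A,b)=\{x\in\mathbb R^n;\ Ax\le b,\ x\ge0\} \tag{2}$$
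with $A\in\mathbf A$, $b\in\mathbf b$, $c\in\mathbf c$.

### 2.1. Optimal solution concepts

**Definition 2.1** (see [1]). With respect to (1), a point $x^*\in\mathbb R^n$ is

1. *strong feasible* if $x^*\in M(A,b)$ for all $A\in\mathbf A$, $b\in\mathbf b$;
2. *$(\mathbf A,\mathbf b)$-strong optimal* if for all $A\in\mathbf A$, $b\in\mathbf b$ there is $c\in\mathbf c$ such that $x^*$ is optimal for (2);
3. *$(\mathbf A,\mathbf b,\mathbf c)$-strong optimal* if $x^*$ is optimal for (2) for all $A\in\mathbf A$, $b\in\mathbf b$, $c\in\mathbf c$.

Each of the last two properties implies the first.

In [1], the test for the second property is reduced to a criterion quoted from Hladík [2]. That criterion is an instance of the strong solvability theorem of Rohn and Kreslová [6], whose standard proof uses the Farkas lemma [7]. The finite test for the third property is derived from the weak solvability criterion for interval inequalities, which goes back to Gerlach [8].

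Hladík [4] later extended the study of strong optimality to general constraints, simplified the approach, and also treated semi-strong optimality. We know that paper through its abstract and through [9, Proposition 6], where its test is expressed by weak solvability of an interval system. Related quantified problems are handled in [3] by solvability theorems for interval systems, and in [5] by linear programming duality.

Our contribution is to replace the strong solvability theorem, and the Farkas lemma behind it, by Lemma 2.2 below. In Section 4 we only shorten the known argument.

### 2.2. Preliminaries

Fix $x^*\in\mathbb R^n$ for Sections 2–4, and put
$$F=\{j;\ x_j^*=0\},\qquad G=\{i;\ \underline A_{i,\cdot}x^*=\overline b_i\}.$$
We work with the two cones
$$K=\{y\in\mathbb R^n;\ \underline A_{i,\cdot}y\le0\ (i\in G),\ \ y_j\ge0\ (j\in F)\},$$
$$S=\{(x^1,x^2);\ x^1,x^2\ge0,\ \ x^1-x^2\in K\}.$$
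Both are closed under addition and positive scaling. In particular, a linear function is nonnegative on either cone if and only if it takes no value $\le-1$ there.

The first lemma joins the textbook argument on feasible directions to the observation of [1] that only the realization $(\underline A,\overline b)$ matters.

**Lemma 2.1.** *If $x^*$ is strong feasible and $c\in\mathbb R^n$, the following are equivalent:*

(i) *$x^*$ minimizes $c^Tx$ on $M(A,b)$ for all $A\in\mathbf A$, $b\in\mathbf b$;*

(ii) *$x^*$ minimizes $c^Tx$ on $M(\underline A,\overline b)$;*

(iii) *$c^Ty\ge0$ for all $y\in K$.*

**Proof.** Statement (ii) is a case of (i).

Assume (ii) and let $y\in K$. The constraints of $M(\underline A,\overline b)$ not indexed by $G$ or $F$ are strict at $x^*$. So $x^*+\varepsilon y\in M(\underline A,\overline b)$ for small $\varepsilon>0$, which gives $c^Ty\ge0$.

Assume (iii) and let $x\in M(A,b)$. Then $x\ge0$ and $\underline Ax\le Ax\le b\le\overline b$. Hence $x-x^*\in K$ and $c^Tx\ge c^Tx^*$, which proves (i). □

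Call a box $[l,u]\subseteq\mathbb R^n$ *admissible* if
$$u^Tx^1-l^Tx^2\ge0\quad\text{for all }(x^1,x^2)\in S. \tag{3}$$

**Lemma 2.2.** *If an admissible box is cut at the midpoint of its $j$-th side, then at least one of the two closed halves is admissible.*

**Proof.** Let $f(x^1,x^2)$ be the left side of (3), and let $\delta=(u_j-l_j)/2$. Passing to the lower half subtracts $\delta x^1_j$ from $f$, and passing to the upper half subtracts $\delta x^2_j$. If neither half is admissible, there are $v=(v^1,v^2)$ and $w=(w^1,w^2)$ in $S$ with
$$0\le f(v)<\delta v^1_j,\qquad 0\le f(w)<\delta w^2_j .$$
Thus $v^1_j$ and $w^2_j$ are positive, and we may scale $v$ and $w$ so that $v^1_j=w^2_j=1$. Then $z=v+w-(e_j,e_j)$ is nonnegative, and $z^1-z^2=(v^1-v^2)+(w^1-w^2)\in K$. So $z\in S$, whereas
$$f(z)=f(v)+f(w)-2\delta<0 .$$
This contradicts (3). □

The pattern of this argument is classical. Rado's proof of Hall's theorem [10] shrinks sets to single points by combining two obstructions into one. The proof of the Hahn–Banach theorem by minimal sublinear functionals (see [11]) shrinks a sublinear functional to a linear one. Scaling two vectors so that a coordinate cancels is the step used in Fourier–Motzkin elimination.

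## 3. (A, b)-strong optimal solutions

We begin with the test that consists of a single linear system.

**Theorem 3.1** ([1]). *The point $x^*$ is $(\mathbf A,\mathbf b)$-strong optimal for (1) if and only if it is strong feasible and the following system is unsolvable:*
$$\begin{cases}\underline A_{i,\cdot}(x^1-x^2)\le0 & i\in G,\\ (x^1-x^2)_j\ge0 & j\in F,\\ \overline c^Tx^1-\underline c^Tx^2\le-1,\\ x^1,x^2\ge0.\end{cases} \tag{4}$$

**Proof.** By scaling, (4) is unsolvable exactly when $\mathbf c$ is admissible.

"Only if": The point $x^*$ is strong feasible, and some $c\in\mathbf c$ satisfies Lemma 2.1(ii), hence also (iii). For $(x^1,x^2)\in S$ we get
$$\overline c^Tx^1-\underline c^Tx^2\ge c^T(x^1-x^2)\ge0 .$$

"If": Starting from $\mathbf c$, halve the sides $1,\dots,n$ in cyclic order, each time keeping an admissible half by Lemma 2.2. The resulting nested boxes $[l^k,u^k]$ shrink to a point $c\in\mathbf c$. Write any $y\in K$ as $x^1-x^2$ with $x^1,x^2\ge0$. By (3),
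$$c^Ty=\lim_{k\to\infty}\big((u^k)^Tx^1-(l^k)^Tx^2\big)\ge0 .$$
By Lemma 2.1, $x^*$ is optimal with this cost vector for all $A\in\mathbf A$, $b\in\mathbf b$. □

**Remark 3.1.** One can also obtain $c$ by applying the Farkas lemma to (4), but this moves the work into that lemma. Indeed, Theorem 3.1 already contains a theorem of the alternative.

To see this, take a real matrix $B$, the constraints $Bx\le Be$, $-Bx\le-Be$, $x\ge0$, and the point $x^*=e$, so that $K=\ker B$. Let $\mathbf c=[e,ke]$ for $k=1,2,\dots$. If (4) is unsolvable for some $k$, then a positive vector is nonnegative on $\ker B$, and hence lies in the row space of $B$. Otherwise, for every $k$ a rescaled solution satisfies $Bx^1=Bx^2$, $e^Tx^2=1$ and $e^Tx^1<1/k$. A limit point of these vectors $x^2$ is a nonzero nonnegative vector in $\ker B$. This is the nontrivial half of Gordan's theorem.

## 4. (A, b, c)-strong optimal solutions

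For the remaining two tests, associate with $c\in\mathbb R^n$ the system
$$\begin{cases}\underline A_{i,\cdot}y\le0 & i\in G,\\ y_j\ge0 & j\in F,\\ c^Ty\le-1.\end{cases} \tag{5}$$

**Theorem 4.1** ([1]). *The point $x^*$ is $(\mathbf A,\mathbf b,\mathbf c)$-strong optimal for (1) if and only if it is strong feasible and (5) is unsolvable for every $c\in\mathbf c$.*

**Proof.** By scaling, (5) is unsolvable exactly when $c$ satisfies Lemma 2.1(iii). Apply the equivalence of (i) and (iii) to each $c\in\mathbf c$. □

To state the finite test, list the indices in $F$ as $t_1,\dots,t_p$ and the other indices as $t_{p+1},\dots,t_n$.

**Theorem 4.2** ([1]). *The point $x^*$ is $(\mathbf A,\mathbf b,\mathbf c)$-strong optimal for (1) if and only if it is strong feasible and the following system is unsolvable for every $h\in Y_{n-p}$:*
$$\begin{cases}\underline A_{i,\cdot}y\le0\qquad i\in G,\\ y_j\ge0\qquad j\in F,\\ \displaystyle\sum_{j=1}^p\underline c_{t_j}y_{t_j}+\sum_{j=p+1}^n\big((c_c)_{t_j}+h_{j-p}(c_\Delta)_{t_j}\big)y_{t_j}\le-1.\end{cases} \tag{6}$$

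**Proof.** "Only if": Each system (6) is (5) for some $c\in\mathbf c$, so Theorem 4.1 applies.

"If": Suppose that $y$ solves (5) for some $c\in\mathbf c$. Replace $c_j$ by $\underline c_j$ where $y_j\ge0$, and by $\overline c_j$ where $y_j<0$. This does not increase $c^Ty$, and it selects $\underline c_j$ for every $j\in F$. Hence $y$ solves one of the systems (6), a contradiction. Theorem 4.1 finishes the proof. □

This choice of endpoints is the one that underlies Gerlach's criterion [8].

## 5. Illustrative examples

Both examples use the constraints
$$x_1+3x_2\le4,\qquad [0,1]x_1+[1,2]x_2\le[3,5],\qquad x_1,x_2\ge0 .$$

**Example 1.** Take the objective $[-1,0]x_1-x_2$ and the strong feasible point $x^*=(1,1)^T$. Here $F=\emptyset$, $G=\{1\}$ and $K=\{y;\ y_1+3y_2\le0\}$. For a box $[\alpha,\beta]\times\{-1\}$ and fixed $x^1_1,x^2_1\ge0$, the least value on $S$ of the left side of (3) is
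$$\left(\beta+\tfrac13\right)x^1_1-\left(\alpha+\tfrac13\right)x^2_1 .$$
So the box is admissible exactly when $\alpha\le-\frac13\le\beta$. In particular, $x^*$ is $(\mathbf A,\mathbf b)$-strong optimal. Halving the first side gives
$$[-1,0]\supset\left[-\tfrac12,0\right]\supset\left[-\tfrac12,-\tfrac14\right]\supset\left[-\tfrac38,-\tfrac14\right]\supset\cdots,$$
and the boxes shrink to $c=(-\frac13,-1)^T$. This is the only vector in $\mathbf c$ that makes $x^*$ optimal on $M(\underline A,\overline b)$. Thus the cost vector in Theorem 3.1 cannot in general be found among the vertices of $\mathbf c$.

**Example 2.** Take the objective $[0,1]x_1+[-2,-1]x_2$ and the strong feasible point $x^*=(0,\frac43)^T$. Now $F=G=\{1\}$, so every $y\in K$ satisfies $y_2\le-y_1/3\le0$. The two systems (6) require $-2y_2\le-1$ and $-y_2\le-1$, respectively. Neither is solvable, so $x^*$ is $(\mathbf A,\mathbf b,\mathbf c)$-strong optimal.

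## 6. Conclusion

For a strong feasible point of (1), the two kinds of strong optimality ask whether some, or every, $c\in\mathbf c$ is nonnegative on the cone $K$. The test for "some" follows by halving the box, and the test for "every" by choosing endpoints. The halving argument uses only that $K$ is closed under addition and positive scaling, and it introduces no dual variables.

## References

[1] J. Luo, W. Li, Q. Wang, Checking strong optimality of interval linear programming with inequality constraints and nonnegative constraints, J. Comput. Appl. Math. 260 (2014) 180–190.

[2] M. Hladík, Interval linear programming: a survey, in: Z.A. Mann (Ed.), Linear Programming: New Frontiers in Theory and Applications, Nova Science Publishers, New York, 2012, pp. 85–120.

[3] M. Hladík, Robust optimal solutions in interval linear programming with forall-exists quantifiers, European J. Oper. Res. 254 (3) (2016) 705–714.

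[4] M. Hladík, On strong optimality of interval linear programming, Optim. Lett. 11 (7) (2017) 1459–1468.

[5] M. Rada, M. Hladík, E. Garajová, Testing weak optimality of a given solution in interval linear programming revisited: NP-hardness proof, algorithm and some polynomially-solvable cases, Optim. Lett. 13 (4) (2019) 875–890.

[6] J. Rohn, J. Kreslová, Linear interval inequalities, Linear Multilinear Algebra 38 (1994) 79–82.

[7] J. Rohn, Solvability of systems of interval linear equations and inequalities, in: M. Fiedler et al., Linear Optimization Problems with Inexact Data, Springer, New York, 2006, pp. 35–77.

[8] W. Gerlach, Zur Lösung linearer Ungleichungssysteme bei Störung der rechten Seite und der Koeffizientenmatrix, Math. Operationsforsch. Statist. Ser. Optim. 12 (1981) 41–43.

[9] E. Garajová, M. Rada, Interval transportation problem: feasibility, optimality and the worst optimal value, arXiv:2301.12785, 2023.

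[10] R. Rado, Note on the transfinite case of Hall's theorem on representatives, J. London Math. Soc. 42 (1967) 321–324.

[11] S. Simons, From Hahn–Banach to Monotonicity, second ed., Lecture Notes in Mathematics 1693, Springer, 2008.
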